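# The Tradeoff Between Size and Strength for Euclidean Shortest Paths in Graphs of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shortest-path problem in a graph of convex sets has a standard convex relaxation, due to Marcucci, Umenberger, Parrilo, and Tedrake, with two perspective cones per edge. We determine how far this relaxation can be improved when the edge lengths are Euclidean, the dimension is unrestricted, and the radii of adjacent sets add up to at most $\sigma$ times their distance. The worst-case ratio between the optimum and the relaxation is exactly $\sqrt{1+\sigma+\sigma^2/2}$. Among relaxations that access the sets only through perspective cones, none with $o(|\mathcal E|^2)$ cones has a smaller worst-case ratio. On graphs of degree $\Delta\ge2$, the best ratio attainable with $\Delta^{\Theta(k)}$ cones per vertex is $\sqrt{1+\Theta(\sigma^2/k^2)}$. A lower bound of the same order holds for all semidefinite relaxations of size $|\mathcal V|^k$ whose constraints are independent of additive edge tolls, even when the sets are boxes.

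**Key words.** Shortest-path problem, graphs of convex sets, perspective formulation, integrality gap, extended formulation.

## 1. Introduction

A Graph of Convex Sets (GCS) is a directed graph whose vertices can be placed anywhere in given convex sets. The Shortest-Path Problem (SPP) in GCS asks for a path and a placement of its vertices with minimum total length. Marcucci, Umenberger, Parrilo, and Tedrake [1] formulated this NP-hard problem as a mixed-integer convex program whose relaxation is small and, in practice, very tight. Their formulation is *set based*: it uses each set only by requiring some variables to lie in its perspective cone.

The authors of [1] also discuss stronger formulations, based on subtour elimination, semidefinite constraints, and vertex-wise convex hulls. They find experimentally that theirs balances size and strength best [1, Sections 6 and 7.2]. In this paper we determine this tradeoff in the worst case.

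We consider Euclidean edge lengths and assume that adjacent sets are disjoint. Any such instance is *$\sigma$-separated* for some $\sigma>0$, meaning that the radii of adjacent sets add up to at most $\sigma$ times their distance. Our upper bounds hold in every dimension. Our lower bounds for classes of relaxations use a dimension that grows with the graph.

### 1.1. Contributions

**Exact ratio of the standard relaxation (Section 4).** On $\sigma$-separated instances, the supremum of the ratio between the optimum and the relaxation from [1] is
$$\gamma(\sigma):=\sqrt{1+\sigma+\sigma^2/2}.$$

**Optimality among subquadratic relaxations (Section 5).** For every $\sigma$, no set-based relaxation with $o(|\mathcal E|^2)$ cones has worst-case ratio below $\gamma(\sigma)$. This holds even if we allow unlimited convex constraints that do not depend on the sets. Quadratically many cones do help: for small $\sigma$, the vertex-wise convex hull reduces the gap from order $\sigma$ to order at most $\sigma^2$.

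**A hierarchy of relaxations (Section 6).** Applying the standard relaxation to a graph of subwalks gives ratio at most $\sqrt{1+8\sigma^2/k^2}$. On graphs of degree $\Delta$, this uses at most $2\Delta^{2k}$ cones per vertex.

**Optimality of the hierarchy (Section 7).** Up to a constant factor in $k$, this rate is optimal among set-based relaxations, for every $\Delta\ge2$. The same lower bound, up to constants, holds for semidefinite relaxations of size $|\mathcal V|^k$ that may depend arbitrarily on the sets but must work for all edge tolls. No complexity assumption is used.

### 1.2. Related works

**Relaxation gaps in GCS.** The standard relaxation is exact for singletons, and it can be arbitrarily loose in general [1, Section 9.4]. Our planar example builds on the averaging effect identified there. The closest guarantee we know is [2, Proposition 1], which bounds the gap in terms of the diameter of the sets for a class of layered graphs. Rounding by a flow-guided random search is used in [3], without a worst-case bound. Tighter bounds have been built from quadratic potentials [4] and from short walks [5]. We know of no earlier sharp ratio, or lower bound on the size of approximate relaxations, for the SPP in GCS.

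**Local methods on chains.** Our lifted graphs are of De Bruijn type, as in the stability analysis of switched systems [6]. Their analysis uses Nesterov's smoothing and accelerated method [7]. That $k$ accelerated steps on a chain need only data at distance $k$ is the idea behind the online algorithms of Li, Qu, and Li [8]. We use it to construct dual solutions.

**Extended formulations.** Conforti, Di Summa, and Faenza [9] prove an optimality result for Balas' formulation of a union of two polytopes, counting variables instead of cones. Our semidefinite bound is a reduction to the theorems of Grigoriev [10], Schoenebeck [11], and Lee, Raghavendra, and Steurer [12].

## 2. Problem statement

Let $G=(\mathcal V,\mathcal E)$ be a directed graph with at least one path from the source $s$ to the target $t$. No edge enters $s$ or leaves $t$. The *degree* of $G$ is its largest in-degree or out-degree. Each vertex has a nonempty compact convex set $\mathcal X_v\subset\mathbb R^n$. The edge $e=(u,v)$ has length
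$$\ell_e(x_u,x_v):=\tau_e+\|x_v-x_u\|,$$
where the norm is Euclidean and $\tau_e\ge0$ is a *toll*. We denote by $\mathrm{OPT}$ the minimum length of an $s$-$t$ path with positions $x_v\in\mathcal X_v$. Our upper bounds allow tolls. Our examples have zero tolls, except in Section 7.2.

Let $r_v$ and $c_v$ be the radius and the center of the smallest ball containing $\mathcal X_v$. By convexity, $c_v\in\mathcal X_v$. For $e=(u,v)$, let $d_e$ be the distance between $\mathcal X_u$ and $\mathcal X_v$.

**Definition 2.1.** An instance is *$\sigma$-separated* if $d_e>0$ and $r_u+r_v\le\sigma d_e$ for every edge $e=(u,v)$.

The perspective of $\mathcal X_v$ is the cone $\tilde{\mathcal X}_v:=\{\lambda(x,1):\lambda\ge0,\ x\in\mathcal X_v\}$. The *standard relaxation* [1, Section 5] is
$$
\begin{aligned}
\text{minimize}\quad&\sum_{e\in\mathcal E}\big(\tau_ey_e+\|z'_e-z_e\|\big)\\
\text{subject to}\quad&\sum_{e\in\mathcal E_s^{\rm out}}y_e=\sum_{e\in\mathcal E_t^{\rm in}}y_e=1,\\
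&\sum_{e\in\mathcal E_v^{\rm in}}(z'_e,y_e)=\sum_{e\in\mathcal E_v^{\rm out}}(z_e,y_e),\quad \sum_{e\in\mathcal E_v^{\rm out}}y_e\le1,&&\forall v\ne s,t,\\
&(z_e,y_e)\in\tilde{\mathcal X}_u,\quad(z'_e,y_e)\in\tilde{\mathcal X}_v,&&\forall e=(u,v).
\end{aligned}\tag{2.1}
$$

**Definition 2.2.** Fix the graph, the tolls, and the dimension. A *set-based relaxation with $R$ cones* is a program
$$\text{minimize }\ \varphi(w)\quad\text{subject to}\quad w\in\mathcal C,\qquad B_c(w)\in\tilde{\mathcal X}_{v(c)},\quad c=1,\dots,R,$$
whose optimal value is at most $\mathrm{OPT}$ for every choice of the sets. The convex set $\mathcal C$, the convex function $\varphi$, the affine maps $B_c$, and the vertices $v(c)$ do not depend on the sets. We say that cone $c$ is *at* the vertex $v(c)$.

The dimension and the complexity of $\mathcal C$ are unrestricted. The definition covers (2.1), the convex hulls in [1, Section 7.2], and both constructions in [1, Appendix A]. It also allows any additional linear or semidefinite constraints that do not involve the sets.

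The *ratio* of a relaxation with optimal value $\mathrm{REL}$ is $\mathrm{OPT}/\mathrm{REL}$. It is infinite if $\mathrm{REL}\le0$.

## 3. Background

This section collects three tools. A *placed walk* is an $s$-$t$ walk with a position in $\mathcal X_v$ for each visit to a vertex $v$. Different visits may use different positions.

**Lemma 3.1.** *Every placed walk has length at least $\mathrm{OPT}$.*

*Proof.* If a vertex is visited twice, delete the closed subwalk between the visits and keep the first position. By the triangle inequality, the length does not increase. Repeating this gives a path. ∎

**Lemma 3.2.** *Let $y\ge0$ be a unit $s$-$t$ flow, and let $\mathcal U$ be the set of vertices reachable from $s$ in its support. No flow enters or leaves $\mathcal U$. Consider the random walk from $s$ that chooses outgoing edges with probabilities proportional to $y$. It reaches $t$ almost surely, and it traverses each edge $e$ inside $\mathcal U$ an expected number $y_e$ of times.*

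*Proof.* No flow leaves $\mathcal U$. By conservation, $t\in\mathcal U$ and no flow enters $\mathcal U$. Let $\mathcal W\subseteq\mathcal U$ contain the vertices that cannot reach $t$ in the support. No flow leaves $\mathcal W$, so $s\notin\mathcal W$ and no flow enters it. Hence $\mathcal W$ is empty and the walk is absorbed at $t$. The linear equations for the expected traversal counts then have a unique solution, and $y$ satisfies them. ∎

**Theorem 3.3 (Tverberg [13]).** *Any family of more than $(q-1)R$ points in an affine space of dimension $R-1$ can be partitioned into $q$ parts whose convex hulls have a common point.*

## 4. Exact ratio of the standard relaxation

**Theorem 4.1.** *On every $\sigma$-separated instance, the ratio of (2.1) is at most $\gamma(\sigma)$. For every $\sigma>0$, this bound is approached by acyclic instances with sets in $\mathbb R^2$.*

### 4.1. Upper bound

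Take a feasible point of (2.1). Discard the edges with zero flow and those outside the set $\mathcal U$ of Lemma 3.2. For the other edges, let
$$\bar z_e:=z_e/y_e,\qquad\bar z'_e:=z'_e/y_e,\qquad l_e:=\|\bar z'_e-\bar z_e\|\ge d_e.$$
At a vertex $v\ne s,t$, the incoming points $\bar z'_e$ and the outgoing points $\bar z_e$ have the same flow-weighted mean $m_v$.

We run the random walk of Lemma 3.2. A visit between the edges $e$ and $f$ is placed at the midpoint $(\bar z'_e+\bar z_f)/2$. The source is placed at the point $\bar z$ of the first edge, and the target at the point $\bar z'$ of the last.

The expected length is $\sum_fy_f(\tau_f+\mathbb E\|D_f\|)$, where, for $f=(u,v)$,
$$D_f=(\bar z'_f-\bar z_f)+\tfrac12(\bar z_f-\bar z'_e)+\tfrac12(\bar z_g-\bar z'_f).$$
Here $e\in\mathcal E_u^{\rm in}$ and $g\in\mathcal E_v^{\rm out}$ are independent and drawn proportionally to their flows. The second term is absent if $u=s$, and the third if $v=t$.

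Let $\alpha_f:=\|\bar z_f-m_u\|$ and $\beta_f:=\|\bar z'_f-m_v\|$, with value zero when the corresponding term is absent. Let $\rho_f:=r_u+r_v$. A random point in a ball of radius $r$ has mean squared distance at most $r^2$ from its mean. Splitting $D_f$ into its mean and its fluctuation therefore gives
$$\mathbb E\|D_f\|^2\le\Big(l_f+\frac{\alpha_f+\beta_f}2\Big)^2+\frac{\rho_f^2}4.\tag{4.1}$$

Define $\omega_f:=(\alpha_f+\beta_f)^2/\rho_f^2$, with the convention $0/0=0$. By the Cauchy–Schwarz inequality and the same variance bound at each vertex,
$$\sum_fy_f\rho_f\omega_f\le\sum_{f=(u,v)}y_f\Big(\frac{\alpha_f^2}{r_u}+\frac{\beta_f^2}{r_v}\Big)\le\sum_fy_f\rho_f.\tag{4.2}$$

Since $l_f\ge\rho_f/\sigma$, inequality (4.1) and the triangle inequality in $\mathbb R^2$ yield
$$\mathbb E\|D_f\|\le l_f-\frac{\rho_f}\sigma+\frac{\rho_f}\sigma\,\Psi(\omega_f),\qquad\Psi(\omega):=\sqrt{1+\sigma\sqrt\omega+\sigma^2(\omega+1)/4}.$$
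The function $\Psi$ is concave and increasing, and $\Psi(1)=\gamma(\sigma)$. By (4.2) and Jensen's inequality with weights $y_f\rho_f$, the expected length is at most
$$\sum_fy_f(\tau_f+l_f)+(\gamma(\sigma)-1)\sum_fy_f\frac{\rho_f}\sigma\le\gamma(\sigma)\sum_fy_f(\tau_f+l_f).$$
The last sum is at most the cost of the given feasible point. Lemma 3.1 completes the proof. ∎

### 4.2. A tight example

Let $G_{N,m}$ be the layered graph
$$s\to\mathcal A_0\to h_1\to\mathcal A_1\to\cdots\to h_m\to\mathcal A_m\to t.$$
Each layer $\mathcal A_l$ has $N$ vertices, each *hub* $h_l$ is a single vertex, and consecutive layers are fully connected. Thus $|\mathcal E|=2N(m+1)$.

If $a,b$ are orthonormal and $(a+b)^\top x\le S\le L$, then
$$\|La-x\|+\|Lb-x\|\ge\sqrt{(2L-S)^2+S^2}.\tag{4.3}$$
Indeed, with $\alpha:=a^\top x$ and $\beta:=b^\top x$, the left side is at least
$$\|(L-\alpha,\beta)\|+\|(L-\beta,\alpha)\|\ge\|(2L-\alpha-\beta,\ \alpha+\beta)\|,$$
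and the last norm decreases in $\alpha+\beta$ up to $L$. For $L=1+\sigma$ and $S=\sigma$, the right side of (4.3) is $2\gamma(\sigma)$.

Now take $G_{2,m}$ and $L:=1+\sigma$. Each hub has the set $\{x\in\mathbb R^2:\|x\|_1\le\sigma\}$. The layer $\mathcal A_l$ consists of the singletons $(\pm L,0)$ for even $l$, and $(0,\pm L)$ for odd $l$. The source and the target are at the origin. This instance is $\sigma$-separated, and (4.3) gives $\mathrm{OPT}\ge2m\gamma(\sigma)$.

In (2.1), send flow $1/2$ along every edge, and attach each edge incident with a hub to the nearest corner of that hub. The incoming and outgoing means at each hub are zero, so this point is feasible. Its cost is $2m+2L$. Letting $m\to\infty$ completes the proof of Theorem 4.1. ∎

## 5. Optimality among subquadratic relaxations

A relaxation tailored to the previous example could solve it exactly. We now show that every set-based relaxation with subquadratically many cones suffers the same ratio on another instance.

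### 5.1. A mixing lemma

The next lemma builds a hard instance from many easy ones.

**Lemma 5.1.** *Consider a set-based relaxation with $R$ cones at the vertices of $\mathcal H\subseteq\mathcal V$. Consider instances indexed by $p\in\mathcal T$ that have singleton sets $\{x_v^p\}$ for $v\in\mathcal H$ and agree outside $\mathcal H$. Let $q\ge2$ be an integer, with $|\mathcal T|\ge q$ and $|\mathcal T|>(q-1)R$. Define the mixed instance by giving each $v\in\mathcal H$ the set*
$$\mathcal M_v:=\Big\{\sum_{p\in\mathcal T}\pi_px_v^p:\ \sum_{p\in\mathcal T}\pi_p=1,\ \ 0\le\pi_p\le1/q\Big\}.$$
*The value of the relaxation on the mixed instance is at most $\max_p\mathrm{OPT}_p$.*

*Proof.* Fix $\varepsilon>0$. For each $p$, take a point $w^p$ that is feasible for instance $p$ and has cost at most $\mathrm{OPT}_p+\varepsilon$. For the cones at $\mathcal H$, we have
$$B_c(w^p)=\mu_c^p\,(x^p_{v(c)},1)$$
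for some vector $\mu^p\in\mathbb R^R_{\ge0}$. We claim that there is a probability vector $\lambda$ such that
$$\lambda_p\mu_c^p\le\frac1q\sum_{p'\in\mathcal T}\lambda_{p'}\mu_c^{p'}\qquad\text{for all }p\text{ and }c.\tag{5.1}$$

If some $\mu^p$ is zero, we concentrate $\lambda$ on that index. Otherwise, we apply Theorem 3.3 to the points $\mu^p/\|\mu^p\|_1$. After rescaling the convex coefficients, we obtain a probability vector $\lambda$ and a partition of $\mathcal T$ into $q$ parts over which the sums of $\lambda_p\mu^p$ are equal. All terms are nonnegative, so (5.1) follows.

Let $w:=\sum_p\lambda_pw^p$. By (5.1), $B_c(w)\in\tilde{\mathcal M}_{v(c)}$ for the cones at $\mathcal H$. By convexity, $w$ satisfies the other constraints and costs at most $\max_p\mathrm{OPT}_p+\varepsilon$. ∎

### 5.2. The lower bound

**Theorem 5.2.** *For all $\sigma,\varepsilon>0$, there are $m$ and $\delta>0$ with the following property. For every large $N$, there is a $\sigma$-separated instance on $G_{N,m}$ on which every set-based relaxation with at most $\delta|\mathcal E|^2$ cones has ratio at least $\gamma(\sigma)-\varepsilon$. The dimension of this instance is $O_{\sigma,\varepsilon}(\log N)$.*

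*Proof.* We first work in $\mathbb R^{2N}$, with orthonormal basis $a_1,\dots,a_N,b_1,\dots,b_N$. Take an integer $q\ge\max\{2,\sigma\}$, and set
$$\eta:=q^{-1/2},\qquad\rho:=\frac\sigma{1+2\eta},\qquad L:=1+\rho.$$
For each pair $(i,j)\in\{1,\dots,N\}^2$, we define an instance with singleton sets:

- The source and the target are at the origin, and every hub is at $\rho(a_i+b_j)$.
- In the even layers, vertex $i$ is at $La_i+\rho b_j$, and each other vertex $i'$ is at $La_{i'}$.
- In the odd layers, vertex $j$ is at $Lb_j+\rho a_i$, and each other vertex $j'$ is at $Lb_{j'}$.

Along the path that alternates between $i$ and $j$, every edge incident with a hub has unit length. Hence $\mathrm{OPT}_{(i,j)}\le2m+4L$.

With $\delta:=1/(4q(m+1)^2)$, the relaxation has at most $N^2/q$ cones. Lemma 5.1 applies with $\mathcal H=\mathcal V$, and the mixed instance has
$$\mathrm{REL}\le2m+4L.\tag{5.2}$$

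*Separation.* A point in a mixed hub has the form $x=\rho(\sum_i\alpha_ia_i+\sum_j\beta_jb_j)$. Here $\alpha$ and $\beta$ are the marginals of a distribution $\pi$ on pairs, with $\pi_{ij}\le\eta^2$. By inclusion–exclusion,
$$\alpha_i+\beta_j\le1+\pi_{ij}\le1+\eta^2\qquad\text{for all }i,j.\tag{5.3}$$
Therefore $\|x\|^2\le\rho^2(\max_i\alpha_i+\max_j\beta_j)\le\rho^2(1+\eta)^2$.

A point in the $i$th set of an even layer is $La_i+\rho\sum_j\pi_{ij}b_j$, which lies within $\rho\eta$ of $La_i$. Its coordinate along $a_i$ exceeds that of any hub point, and of the origin, by at least one. The odd layers are symmetric. Thus every edge has $d_e\ge1$ and $r_u+r_v\le\rho(1+2\eta)=\sigma$.

*Optimal value.* Let $S:=\rho(1+\eta^2)$, and note that $S\le L$. Applying (4.3) and (5.3) at each hub gives
$$\mathrm{OPT}\ge m\Big(\sqrt{(2L-S)^2+S^2}-2\rho\eta\Big).$$
The term in parentheses tends to $2\gamma(\sigma)$ as $q\to\infty$. Together with (5.2), this gives the claimed ratio for large $q$ and $m$.

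*Dimension.* For $\zeta>0$, there are $2N$ unit vectors in dimension $O(\zeta^{-2}\log N)$ whose pairwise inner products are at most $\zeta$ in absolute value. Random sign vectors suffice. Let $P$ be the linear map that sends our basis to these vectors. Then
$$\big|\|Px\|^2-\|x\|^2\big|\le\zeta\|x\|_1^2.$$
All the points above have $1$-norm at most $2L$, so $P$ changes their distances by at most $4L\sqrt\zeta$. Moreover, $P$ commutes with mixing. All our estimates therefore persist, with errors that vanish as $\zeta\to0$ uniformly in $N$. It suffices to start from slightly smaller $\sigma$ and $\varepsilon$, and to take $\zeta$ small. ∎

Theorems 4.1 and 5.2 show that the $2|\mathcal E|$ cones of (2.1) already give the best worst-case ratio available with $o(|\mathcal E|^2)$ cones.

### 5.3. The quadratic threshold

The *vertex-wise convex hull* [1, Section 7.2] can be written as follows. At each $v\ne s,t$, we replace the cones in (2.1) with variables $(z_{ef},y_{ef})\in\tilde{\mathcal X}_v$, one for each $e\in\mathcal E_v^{\rm in}$ and $f\in\mathcal E_v^{\rm out}$. They must satisfy
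$$(z'_e,y_e)=\sum_f(z_{ef},y_{ef}),\qquad(z_f,y_f)=\sum_e(z_{ef},y_{ef}).$$
This relaxation has $O(|\mathcal E|^2)$ cones, and exactly $N^2$ at the hub of $G_{N,1}$.

**Proposition 5.3.** *On $\sigma$-separated instances, the vertex-wise convex hull has ratio at most $\sqrt{1+\sigma^2}$. Conversely, let $N\ge2$ and let $\sigma$ be smaller than an absolute constant. There is a $\sigma$-separated instance on $G_{N,1}$ on which every set-based relaxation with fewer than $N^2$ cones at the hub has ratio at least $1+\sigma/10$.*

*Proof.* For the upper bound, apply Lemma 3.2 to the flow $y_{ef}$ on the line graph, with an added source and target. Place a visit between $e$ and $f$ at $z_{ef}/y_{ef}$, and treat the endpoints as in Section 4.1. The displacement $D_f$ is now a difference of independent points with means $\bar z'_f$ and $\bar z_f$. Hence
$$\mathbb E\|D_f\|^2\le l_f^2+r_u^2+r_v^2\le(1+\sigma^2)l_f^2,$$
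and Lemma 3.1 gives the bound.

For the converse, let $\rho:=\sigma\sqrt{2/3}$ and $L:=1+\rho$. Fix the two layers at the points $La_i$ and $Lb_j$, and fix $s$ and $t$ at the origin. Apply Lemma 5.1 to the hub alone, with $q=2$ and the $N^2$ points $\rho(a_i+b_j)$. This gives
$$\mathrm{REL}\le2L+2\sqrt{1+\rho^2}\le4+2\rho+\rho^2.$$
By (5.3) with $\eta^2=1/2$, the mixed hub has radius at most $\rho\sqrt{3/2}=\sigma$, while all $d_e\ge1$. By (4.3), $\mathrm{OPT}\ge4L-3\rho/2=4+5\rho/2$. The ratio is at least $1+\rho/8-O(\rho^2)$, and $\sqrt{2/3}/8>1/10$. ∎

Thus a single missing cone changes the worst-case gap from $O(\sigma^2)$ to $\Omega(\sigma)$.

## 6. A hierarchy of relaxations

Fix an integer $k\ge1$. Extend each $s$-$t$ walk $(v_0,\dots,v_K)$ by setting $v_i:=s$ for $i<0$ and $v_i:=t$ for $i>K$. Its *lift* is the sequence
$$w_0:=s,\qquad w_i:=(v_{i-k},\dots,v_{i+k-1})\ \text{ for }0<i<K,\qquad w_K:=t.$$
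Let $G^{(k)}$ contain the vertices and edges that appear in these lifts. The vertex $w_i$ inherits the set $\mathcal X_{v_i}$, and each edge inherits its length. Consecutive tuples overlap, so every $s$-$t$ walk in $G^{(k)}$ is the lift of a walk in $G$.

The *level-$k$ relaxation* is the program (2.1) on $G^{(k)}$. Paths lift to paths, so it is a set-based relaxation for $G$.

If $G$ has degree $\Delta$, each $v\ne s,t$ has at most $\Delta^{2k-1}$ copies, each incident with at most $2\Delta$ edges. The source and the target are each incident with at most $\Delta^{k+1}$ edges. Hence there are at most $2\Delta^{2k}$ cones at every vertex of $G$.

**Theorem 6.1.** *On $\sigma$-separated instances, the level-$k$ relaxation has ratio at most*
$$\theta:=\sqrt{1+\frac{8\sigma^2}{k(k+3)}}.$$

The proof constructs linear potentials, as in the dual program of [1, Appendix B]. Given vectors $g_w$ on the vertices of $G^{(k)}$, with $g_s=g_t=0$, define for each edge $e=(w,w')$
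$$\lambda_e:=\min\big\{\ell_e(x,x')+g_w^\top x-g_{w'}^\top x':\ x\in\mathcal X_w,\ x'\in\mathcal X_{w'}\big\}.$$

**Lemma 6.2.** *The vectors $g_w$ can be chosen so that every $s$-$t$ walk in $G^{(k)}$ has weight at least $\mathrm{OPT}$ under the edge weights $\lambda_e+(\theta-1)d_e$.*

*Proof.* Fix a walk $(v_0,\dots,v_K)$ in $G$, and index its edges by $i=1,\dots,K$. Let $\mathcal X:=\prod_{i=0}^K\mathcal X_{v_i}$ and $c:=(c_{v_i})_{i=0}^K$. Let $D:=\sum_id_i$ and $T:=\sum_i\tau_i$.

*Smoothing.* Let $\mu_i:=\theta d_i$. Define $h_i(z):=\|z\|$ if $\|z\|\ge\mu_i$, and $h_i(z):=\|z\|^2/(2\mu_i)+\mu_i/2$ otherwise. This function is convex and its gradient is $1/\mu_i$-Lipschitz. For $\|z\|\ge d_i$,
$$\|z\|\le h_i(z)\le\|z\|+\frac{(\theta-1)^2}{2\theta}d_i.\tag{6.1}$$
Define
$$F(x):=\sum_{i=1}^Kh_i(x_i-x_{i-1}),\qquad Q(x):=\sum_{i=1}^K\frac{\|x_{i-1}\|^2+\|x_i\|^2}{\mu_i}.$$
Then $F(x')\le F(x)+\nabla F(x)^\top(x'-x)+Q(x'-x)$. By separation, $Q(x-c)\le\sigma^2D/\theta$ for all $x\in\mathcal X$.

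*Acceleration.* We run a variant of Nesterov's method [7], and include its short analysis. Let $a_j:=(j+1)/2$ and $A_j:=a_1+\dots+a_j=j(j+3)/4$, so that $a_j^2\le A_j$ for $j\ge1$. Start from $x^0:=\xi^0:=c$ and $\psi_0(x):=Q(x-c)$. For $j=1,\dots,k$, let $L_j$ be the linearization of $F$ at
$$p^j:=(A_{j-1}x^{j-1}+a_j\xi^{j-1})/A_j,$$
and set
$$\psi_j:=\psi_{j-1}+a_jL_j,\qquad\xi^j:=\arg\min_{\mathcal X}\psi_j,\qquad x^j:=(A_{j-1}x^{j-1}+a_j\xi^j)/A_j.$$

We have $A_jF(x^j)\le\psi_j(\xi^j)$. This is trivial for $j=0$, and inductively
$$
\begin{aligned}
\psi_j(\xi^j)&\ge A_{j-1}F(x^{j-1})+Q(\xi^j-\xi^{j-1})+a_jL_j(\xi^j)\\
&\ge A_jL_j(x^j)+(A_j/a_j)^2\,Q(x^j-p^j)\ \ge\ A_jF(x^j).
\end{aligned}
$$
Let $\bar L:=\sum_ja_jL_j/A_k$. Since $x^k\in\mathcal X$, Lemma 3.1 gives
$$\mathrm{OPT}\le T+F(x^k)\le T+\min_{\mathcal X}\bar L+\frac{\sigma^2}{\theta A_k}D.\tag{6.2}$$

*Locality.* We can write $\bar L(x)=\sum_i\big(b_i+g_i^\top(x_i-x_{i-1})\big)$. Here $b_i+g_i^\top z$ is an average of linearizations of $h_i$, and is therefore at most $h_i(z)$.

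Each $\psi_j$ is separable across the positions. By induction, $x_i^j$ and $\xi_i^j$ depend only on $v_{i-j},\dots,v_{i+j}$. The vector $g_i$ is computed from $p^j_{i-1}$ and $p^j_i$ for $j\le k$, so it depends only on $v_{i-k},\dots,v_{i+k-1}$. We can thus set $g_{w_i}:=g_i$ for $0<i<K$, consistently across all walks.

*Summation.* Let $(x_i^-,x_i^+)$ attain the minimum that defines $\lambda_i$. Define $x\in\mathcal X$ by $x_i:=x_{i+1}^-$ for $i<K$, and $x_K:=x_K^+$. The potential terms in $\sum_i\lambda_i$ add up to $\sum_{i=1}^Kg_i^\top(x_i-x_i^+)$. By (6.1),
$$\|x_i^+-x_i^-\|\ge b_i+g_i^\top(x_i^+-x_{i-1})-\frac{(\theta-1)^2}{2\theta}d_i.$$
Summing over $i$, we get
$$\sum_i\lambda_i\ge T+\bar L(x)-\frac{(\theta-1)^2}{2\theta}D.$$
We combine this with (6.2). Since $\sigma^2/A_k=(\theta^2-1)/2$, the two error terms add up to $(\theta-1)D$. ∎

*Proof of Theorem 6.1.* Take a feasible point with cost $C$. Conservation gives
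$$\sum_{e=(w,w')}\big(g_w^\top z_e-g_{w'}^\top z'_e\big)=0,$$
and hence $\sum_ey_e\lambda_e\le C$. We also have $\sum_ey_ed_e\le C$.

Under the weights of Lemma 6.2, no cycle in $G^{(k)}$ is negative, since any cycle can be inserted arbitrarily often in some $s$-$t$ walk. Decomposing $y$ into paths and cycles, we conclude that
$$\mathrm{OPT}\le\sum_ey_e\big(\lambda_e+(\theta-1)d_e\big)\le\theta C.\qquad∎$$

## 7. Optimality of the hierarchy

Both constructions in this section place the layers of a graph on parallel hyperplanes at unit distance. They rely on the following estimate.

**Lemma 7.1.** *Consider the polygonal line through the points $(i,\xi^i)$ for $i=0,\dots,K$, where the coordinates of $\xi$ are partitioned into blocks. Suppose that, for each $j$, two of the points have $j$th blocks at distance at least $\delta_j$. The line has length at least $(K^2+\sum_j\delta_j^2)^{1/2}$.*

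*Proof.* Replace each step by the vector of the norms of its blocks, treating the first coordinate as a block. This preserves the length of the step. The sum of the new vectors dominates $(K,\delta_1,\delta_2,\dots)$ entrywise, and the triangle inequality applies. ∎

### 7.1. Set-based relaxations

**Theorem 7.2.** *For all $\sigma>0$, $\Delta\ge2$, and $k\ge1$, there is an acyclic $\sigma$-separated instance of degree $\Delta$ on which every set-based relaxation with fewer than $\Delta^k$ cones at the target has ratio at least*
$$\sqrt{1+\Big(\frac{\sigma}{384k}\Big)^2}.$$

*Proof.* Let $m:=2k$, $K:=m+1$, and $\rho:=\sigma/2$. Between $s$ and $t$, the graph has $m$ layers of $\Delta$ vertices, and consecutive layers are fully connected. Its paths are the words $p\in\{1,\dots,\Delta\}^m$. With $e_1,\dots,e_\Delta$ the standard basis of $\mathbb R^\Delta$, let
$$\xi(p):=\frac\rho{\sqrt m}(e_{p_1},\dots,e_{p_m}).$$
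The source set is $\{0\}\times\operatorname{conv}\{\xi(p)\}_p$. Vertex $i$ of layer $j$ has the set $\{j\}\times\operatorname{conv}\{\xi(p):p_j=i\}$. If the target set is the singleton $\{(K,\xi(p))\}$, then the path $p$ can be made straight and the optimal value is $K$.

Choose greedily a maximal family $\mathcal T$ of words with pairwise Hamming distance greater than $m/16$. With $H$ the binary entropy, a Hamming ball of this radius has at most
$$2^{H(1/16)m}\Delta^{m/16}\le\Delta^{m/2}$$
elements. Hence $|\mathcal T|\ge\Delta^k$. We apply Lemma 5.1 to the target, with this family and $q=2$. The mixed instance is $\sigma$-separated and has $\mathrm{REL}\le K$.

Distinct words in $\mathcal T$ satisfy $\xi(p)^\top\xi(p')\le15\rho^2/16$, and the mixing weights satisfy $\sum_p\pi_p^2\le1/2$. Every point $(K,\xi)$ of the mixed target therefore has
$$\|\xi\|^2\le\tfrac{31}{32}\rho^2\le\big(\tfrac{63}{64}\rho\big)^2.$$
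It follows that $\|\xi(p)-\xi\|\ge\rho/64$ for every word $p$, whether or not it belongs to $\mathcal T$.

Along the path $p$, the $j$th block of the position in layer $j$ equals the $j$th block of $\xi(p)$. Comparing it with the position of the target, Lemma 7.1 gives $\mathrm{OPT}\ge\sqrt{K^2+(\rho/64)^2}$. The claim follows from $K\le3k$. ∎

Theorems 6.1 and 7.2 together give the cost of a prescribed accuracy.

**Corollary 7.3.** *Let $\Delta\ge2$ and $0<\varepsilon\le1$, and let $\sigma/\sqrt\varepsilon$ exceed a large absolute constant. Consider set-based relaxations with ratio at most $1+\varepsilon$ on all $\sigma$-separated instances of degree at most $\Delta$, in all dimensions. The least number of cones per vertex that suffices is $\Delta^{\Theta(\sigma/\sqrt\varepsilon)}$.*

### 7.2. Semidefinite relaxations

We finally let the relaxation depend on the sets in any way, while the tolls enter only its objective. Fix the graph and the sets, and let $\Lambda(p)$ be the minimum length of the path $p$ with zero tolls.

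A *semidefinite relaxation of size $S$* consists of an affine slice $\mathcal Q$ of the cone of $S\times S$ positive semidefinite matrices, together with affine maps $y$ and $\varphi$. For each path $p$, there must be a point $W_p\in\mathcal Q$ such that $y(W_p)$ is the incidence vector of $p$ and $\varphi(W_p)\le\Lambda(p)$. The value of the relaxation for tolls $\tau$ is
$$\inf_{W\in\mathcal Q}\ \varphi(W)+\tau^\top y(W).$$
Linear and second-order-cone relaxations are special cases. For boxes in dimension at most $|\mathcal V|$, the level-$k$ relaxation has this form, with size $|\mathcal V|^{O(k)}$.

**Theorem 7.4.** *There is an absolute constant $c>0$ such that the following holds for all $\sigma>0$ and $k\ge1$. There are arbitrarily large acyclic $\sigma$-separated GCS for which every semidefinite relaxation of size at most $|\mathcal V|^k$ has ratio at least $\sqrt{1+c\sigma^2/k^2}$ for some tolls. The sets are axis-aligned boxes in dimension $O(k\log|\mathcal V|)$.*

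The proof uses two published results. The *psd rank* of a nonnegative matrix is the least $S$ such that its entries are $\operatorname{tr}(W_iU_j)$ for positive semidefinite $S\times S$ matrices $W_i$ and $U_j$.

**(A)** [10, 11] There are constants $\alpha,C_0>0$ such that, for every large $m$, some system of $M\le C_0m$ parity equations, each on three of $m$ binary variables, has the following properties. The number $\nu(\chi)$ of violated equations is at least $M/4$ for every $\chi\in\{0,1\}^m$. For no $\delta>0$ is $\nu-\delta$ equal, on the cube, to a sum of squares of polynomials of degree at most $\alpha m$.

**(B)** [12, Theorem 1.8] Suppose that $f:\{0,1\}^m\to\mathbb R_{\ge0}$ is not a sum of squares of polynomials of degree at most an integer $d$. Consider the matrix with entries $f(\chi_I)$, indexed by the $m$-element subsets $I\subseteq\{1,\dots,N\}$ and by $\chi\in\{0,1\}^N$. For $N\ge2m$, its psd rank is at least $C_f(N/\log N)^{d/2}$, where $C_f>0$ depends only on $f$.

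*Proof of Theorem 7.4.* Take a system from (A) with $\alpha m\ge7k$ and $m=O(k)$. Let $K:=M+1$ and $\rho:=\sigma/2$. Let $\omega_j$ be the number of occurrences of variable $j$ divided by $3M$, so that $\sum_j\omega_j=1$.

*The GCS.* Choose vectors $u_1,\dots,u_N\in\{\pm b^{-1/2}\}^b$ with pairwise distance at least one. A greedy binary code achieves this with $b=O(\log N)$. The box
$$\mathcal B:=\prod_{j=1}^m\rho\sqrt{\omega_j}\,[-b^{-1/2},b^{-1/2}]^b$$
has radius $\rho$. The source and target sets are $\{0\}\times\mathcal B$ and $\{K\}\times\mathcal B$.

There is one layer for each equation $l=1,\dots,M$, and consecutive layers are fully connected. A vertex of layer $l$ assigns a *pointer* in $\{1,\dots,N\}$ to each of the three variables in equation $l$. Its set is the face of $\{l\}\times\mathcal B$ on which block $j$ equals $\rho\sqrt{\omega_j}\,u_i$ whenever variable $j$ has pointer $i$. This GCS is $\sigma$-separated and has $MN^3+2$ vertices.

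*The tolls.* Let $\Gamma:=\sqrt{K^2+\rho^2}-K$ and $\tau_0:=\Gamma/(3M)$. Each $\chi\in\{0,1\}^N$ defines tolls $\tau^\chi$ as follows. An edge has toll $\tau_0$ if it enters a vertex whose three pointed bits of $\chi$ violate that vertex's equation. All other tolls are zero.

Given a path, call a variable *inconsistent* if it receives two different pointers. Let $\omega\in[0,1]$ be the sum of $\omega_j$ over these variables. By Lemma 7.1 and concavity, the Euclidean length of the path is at least
$$\sqrt{K^2+\rho^2\omega}\ge K+\omega\Gamma.$$
At most $3M\omega$ equations contain an inconsistent variable. The others are evaluated at one common assignment, so the path pays at least $M/4-3M\omega$ tolls. Adding the two contributions gives
$$\mathrm{OPT}\ge K+\Gamma/12\qquad\text{for every }\chi.\tag{7.1}$$

*Factorization.* Fix $\delta\in(0,M/4]$, independently of $N$, small enough that
$$\frac{K+\Gamma/12}{K+\tau_0\delta}\ge1+\frac\Gamma{13K}.$$
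Suppose that a relaxation of size $S\le|\mathcal V|^k$ has value at least $K+\tau_0\delta$ for every $\chi$. Restrict the semidefinite cone to its smallest face containing $\mathcal Q$, so that $\mathcal Q$ is strictly feasible. Conic duality then gives $U_\chi\succeq0$ and $\kappa_\chi\ge0$ with
$$\varphi(W)+(\tau^\chi)^\top y(W)-K-\tau_0\delta=\operatorname{tr}(WU_\chi)+\kappa_\chi\qquad\text{for all }W\in\mathcal Q.$$

For $I=\{i_1<\dots<i_m\}$, consider the path that always gives variable $j$ the pointer $i_j$. It has $\Lambda=K$, and its tolls add up to $\tau_0\nu(\chi_I)$. At the corresponding point $W_I\in\mathcal Q$,
$$\tau_0\big(\nu(\chi_I)-\delta\big)=\operatorname{tr}(W_IU_\chi)+\kappa_\chi+\big(K-\varphi(W_I)\big).$$
The last two terms are nonnegative, and each depends on one index only. Hence the matrix with entries $\nu(\chi_I)-\delta$ has psd rank at most $S+2=O(N^{3k})$. By (A) and (B), its psd rank is $\Omega((N/\log N)^{7k/2})$. This is a contradiction for large $N$.

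Therefore the value is below $K+\tau_0\delta$ for some $\chi$. By (7.1) and the convexity of $z\mapsto\sqrt{1+z^2}$, the ratio is then at least
$$1+\frac\Gamma{13K}\ge\sqrt{1+\Big(\frac{\rho}{13K}\Big)^2}.$$
Since $\rho=\sigma/2$ and $K=O(k)$, the theorem follows. ∎

## 8. Conclusions

For Euclidean lengths and $\sigma$-separated sets, the relaxation of [1] has worst-case ratio $\sqrt{1+\sigma+\sigma^2/2}$, and no set-based relaxation of subquadratic size improves on it. Applying the same relaxation to a graph of subwalks gives the best tradeoff between size and accuracy, up to a constant in the exponent. This holds among set-based relaxations and among semidefinite relaxations whose constraints do not depend on the tolls.

The best tradeoff in a fixed dimension remains open. Our guarantees also do not cover overlapping adjacent sets, squared lengths, or the edge constraints that arise in optimal control.
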